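# MARGINAL VALUES OF CONVEX PROGRAMS ON ARBITRARY REGIONS OF STABILITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The optimal value of an ill-posed program may jump after a slight change of the data. If the changes are confined to a set on which no jump occurs, one can ask for the rate of change of the optimal value, called the marginal value.

We consider this question for the convex program

$$(P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in\mathscr P=\{1,\dots,m\}.$$

All functions $f^k:R^n\times R^p\to R$ are continuous, and convex in $x$. The parameter varies near a point $\theta^*$ at which the set $\tilde F(\theta^*)$ of optimal solutions is nonempty and bounded. The optimal value is denoted by $\tilde f(\theta)$.

Under Slater's condition the marginal value is given by Gol'shtein's minimax formula ([10], see also [8]). Later formulas and bounds use constant rank [14], directional regularity [6, Theorem 4.24], or an error bound that is uniform in the parameter [2]. They involve multipliers of the standard Lagrangian, which need not exist. Zlobec [18, Theorem 5.1] used instead a restricted Lagrangian $L_\theta$, with multiplier set $\tilde U^<(\theta^*)$, and stated that

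$$(1.1)\qquad \lim\frac{\tilde f(\theta)-\tilde f(\theta^*)}{\|\theta-\theta^*\|}=\min_{x\in\tilde F(\theta^*)}\ \max_{u\in\tilde U^<(\theta^*)}\big(\nabla_\theta L_{\theta^*}(x,u),\,l\big)$$

along every path with limiting direction $l$ in a certain region of stability $Z_2(\theta^*)$. He later showed that this region has to be reduced [19]. Other regions are treated in [13]. The most general version known to us [20] adds a term containing the limit of the difference quotients of optimal solutions. It assumes that this limit exists, that the saddle point is unique, that the data are differentiable, and that the mapping $F_*^=$ defined below is lower semicontinuous. Another line of work, begun by Demyanov, gives sufficient conditions for obtaining marginal values from derivatives of the feasible set (see [5]).

Here we treat arbitrary paths in arbitrary regions of stability. We keep the uniform differentiability in $\theta$ assumed in [18], but only for the functions that appear in the Lagrangian. The main result identifies exactly those paths in a region of stability along which every objective has a marginal value, and shows that on all of them the value is given by a minimax formula. It needs no constraint qualification, no uniqueness, and no differentiability in $x$. The formula contains a correction term that measures the motion of the constraint set. In general this term cannot be expressed by derivatives of the constraints at $\theta^*$ (Example 7.3).

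Section 2 fixes the notation, and Section 3 derives an upper estimate from Tihonov's regularization. In Section 4 we prove two minimax bounds valid on every region of stability, show that they are attained, and deduce the main result (Theorem 4.4). Section 5 makes the correction explicit when $F_*^=$ is lower semicontinuous on a neighbourhood of the optimal set in the affine hull of the feasible set. For faithfully convex constraints this removes the assumptions of [20] on uniqueness, on differentiability in $x$, and on the optimal solutions. Section 6 treats polynomial constraints of bounded degree. There every path in every region of stability has a subpath on which a first-order formula holds for almost all smooth objectives. Section 7 contains examples.

## 2. REGIONS OF STABILITY

Let $F(\theta)$ be the feasible set. As in [18], $\mathscr P^=(\theta)$ consists of the indices of the constraints that vanish on all of $F(\theta)$, and $\mathscr P^<(\theta)=\mathscr P\setminus\mathscr P^=(\theta)$. Put

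$$F^=(\theta)=\{x: f^k(x,\theta)=0,\ k\in\mathscr P^=(\theta)\},\qquad F_*^=(\theta)=\{x: f^k(x,\theta)\le0,\ k\in\mathscr P^=(\theta^*)\}.$$

Averaging feasible points gives a point

$$(2.1)\qquad \hat x\in F(\theta^*)\quad\text{with}\quad f^k(\hat x,\theta^*)<0,\quad k\in\mathscr P^<(\theta^*).$$

The convex sets $F(\theta^*)$ and $F_*^=(\theta^*)$ coincide near $\hat x$, so they have the same affine hull. Also $F_*^=(\theta^*)=F^=(\theta^*)$. Indeed, a constraint that is negative at a point of $F_*^=(\theta^*)$ is negative at feasible points near $\hat x$.

**Definition 2.1.** A set $S\ni\theta^*$ is a *region of stability* if $\operatorname{dist}(x,F(\theta))\to0$ for every $x\in F(\theta^*)$ as $\theta\to\theta^*$ in $S$. A *path* in $S$ is a sequence $\theta_i\in S\setminus\{\theta^*\}$ tending to $\theta^*$.

The following fact is well known (e.g. [20]).

**Lemma 2.2.** *Along a path in a region of stability, optimal solutions exist for large $i$, and their distance from $\tilde F(\theta^*)$ tends to zero.*

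Proof. Take $x\in\tilde F(\theta^*)$ and $y_i\in F(\theta_i)$ with $y_i\to x$. The set
$$\{y\in F(\theta_i):f^0(y,\theta_i)\le f^0(y_i,\theta_i)\}$$
is closed and convex, and it contains $y_i$. Suppose that for infinitely many $i$ it has a point at distance more than $\varepsilon>0$ from $\tilde F(\theta^*)$. Then it also has a point at distance exactly $\varepsilon$. A limit of such points is optimal for $(P,\theta^*)$, a contradiction. So these sets are eventually compact and lie within $\varepsilon$ of $\tilde F(\theta^*)$. □

Conversely, if the conclusion holds for all objectives $\|y-x\|^2$ with $x\in F(\theta^*)$, then $S$ is a region of stability. Thus Definition 2.1 describes all sets on which the program is stable for every objective, including the regions of [18].

We say that $f^k$ satisfies the *uniformity condition* if

$$(U)\qquad f^k(x,\theta)-f^k(x,\theta^*)=(\nabla_\theta f^k(x,\theta^*),\theta-\theta^*)+o(\|\theta-\theta^*\|)$$

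uniformly for $x$ in a neighbourhood of $\tilde F(\theta^*)$. This is condition (5.3) of [18]. It makes $\nabla_\theta f^k(\cdot,\theta^*)$ continuous there. An objective is *admissible* if it is continuous, is convex in $x$, has a nonempty bounded optimal set at $\theta^*$, and satisfies (U).

Fix a path in a region of stability and a subset $I\subset\mathscr P^<(\theta^*)$. Define

$$L_\theta(x,u)=f^0(x,\theta)+\sum_{k\in I}u_kf^k(x,\theta),\qquad C(\theta)=\{x:f^k(x,\theta)\le0,\ k\in\mathscr P\setminus I\},$$

$$C_*=\{y:\operatorname{dist}(y,C(\theta_i))\to0\}.$$

The set $C_*$ is closed and convex, and $F(\theta^*)\subset C_*\subset C(\theta^*)$. Two choices of $I$ will be used. For $I=\mathscr P^<(\theta^*)$ we obtain the restricted Lagrangian of (1.1), and $C=F_*^=$. For $I=\emptyset$ we obtain $L_\theta=f^0(\cdot,\theta)$ and $C=F$.

Take $x\in\tilde F(\theta^*)$. Let $\Lambda$ be the set of pairs $(u,a)\in R_+^I\times R^n$ such that

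$$(2.2)\qquad L_{\theta^*}(y,u)\ge\tilde f(\theta^*)+(a,y-x)\quad\forall y\in R^n,\qquad (a,y-x)\ge0\quad\forall y\in C_*.$$

Substituting an optimal $y$ gives $L_{\theta^*}(y,u)=\tilde f(\theta^*)$ and $(a,y-x)=0$. Hence $\Lambda$ does not depend on $x$, and $a$ is a subgradient of $L_{\theta^*}(\cdot,u)$ at every optimal solution. Substituting $y=\hat x$ bounds $u$, and therefore also $a$. Thus $\Lambda$ is compact.

We recall that a finite convex function attains its minimum over a convex set at $x$ if, and only if, it has a subgradient $a$ at $x$ with $(a,y-x)\ge0$ on that set [15, Theorem 27.4]. So the vectors $u$ occurring in $\Lambda$ are exactly those $u\ge0$ for which $L_{\theta^*}(\cdot,u)\ge\tilde f(\theta^*)$ on $C_*$. If $I=\mathscr P^<(\theta^*)$ and $C_*=F^=(\theta^*)$, they form the set $\tilde U^<(\theta^*)$ of (1.1).

## 3. TIHONOV'S REGULARIZATION

A given optimal solution need not be a limit of perturbed optimal solutions. It becomes one after regularization, and the multipliers of the regularized programs yield an upper estimate.

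**Lemma 3.1.** *For every $x\in\tilde F(\theta^*)$ there is a bounded sequence $(u_i,a_i)\in R_+^I\times R^n$, all of whose limit points are in $\Lambda$, such that for large $i$*

$$(3.1)\qquad \tilde f(\theta_i)\le L_{\theta_i}(x,u_i)+\inf_{y\in C(\theta_i)}(a_i,y-x).$$

*In particular, $\Lambda\ne\emptyset$.*

Proof. Let $y_i$ minimize $f^0(y,\theta_i)+\|y-x\|^2$ on $F(\theta_i)$. By Lemma 2.2, applied to this objective, $y_i\to x$.

Choose $\hat x_i\in F(\theta_i)$ tending to $\hat x$. For some $\eta>0$ and all large $i$ we have $f^k(\hat x_i,\theta_i)\le-\eta$, $k\in I$. So Slater's condition holds relative to $C(\theta_i)$. By the Kuhn–Tucker theorem there is $u_i\ge0$ such that $y_i$ minimizes

$$G_i(y)=L_{\theta_i}(y,u_i)+\|y-x\|^2$$

on $C(\theta_i)$, and $G_i(y_i)=f^0(y_i,\theta_i)+\|y_i-x\|^2$. Hence $G_i(y_i)\to\tilde f(\theta^*)$. The inequality $G_i(\hat x_i)\ge G_i(y_i)$ now shows that the $u_i$ are bounded.

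Choose a subgradient $a_i$ of $G_i$ at $y_i$ with $(a_i,y-y_i)\ge0$ on $C(\theta_i)$. The $G_i$ are uniformly bounded on bounded sets, so the $a_i$ are bounded. Moreover,

$$\tilde f(\theta_i)\le G_i(y_i)\le G_i(x)+(a_i,y_i-x),$$

which is (3.1).

A limit point $(u,a)$ satisfies $(a,y-x)\ge0$ on $C_*$, and

$$L_{\theta^*}(y,u)+\|y-x\|^2\ge\tilde f(\theta^*)+(a,y-x)\qquad\forall y\in R^n.$$

Equality holds at $y=x$, since $x$ is optimal and $u\ge0$. The quadratic term has zero gradient at $x$, so $a$ is a subgradient of $L_{\theta^*}(\cdot,u)$ there. This gives (2.2). □

## 4. MARGINAL VALUE

Let $t_i>0$ tend to zero, with $(\theta_i-\theta^*)/t_i\to l$. Write

$$\mu_i=\frac{\tilde f(\theta_i)-\tilde f(\theta^*)}{t_i},\qquad \Phi(x,u)=(\nabla_\theta L_{\theta^*}(x,u),l).$$

For $t_i=\|\theta_i-\theta^*\|$ the limit of $\mu_i$, if it exists in $[-\infty,+\infty]$, is the *marginal value*. Larger scales $t_i$ will be used in Section 5.

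The motion of $C(\theta)$ is measured by two quantities that do not depend on the objective:

$$\underline\sigma(x,a)=\sup_{r>0}\ \liminf_{i}\ \frac1{t_i}\inf\{(a,y-x):\ y\in C(\theta_i),\ \|y-x\|\le r\},$$

$$\overline\sigma(x,a)=\inf_{r>0}\ \limsup_{i}\ \frac1{t_i}\inf\{(a,y-x)+r\|y-x\|:\ y\in C(\theta_i)\}.$$

They are akin to the epi/hypo-limits of Attouch and Wets [1]. Two-sided bounds for marginal values, under a constraint qualification, go back to Gauvin and Tolle [9].

**Theorem 4.1.** *Consider a path in any region of stability. If (U) holds for $k\in\{0\}\cup I$, then*

$$(4.1)\qquad \liminf_i\mu_i\ \ge\ \inf_{x\in\tilde F(\theta^*)}\ \sup_{(u,a)\in\Lambda}\{\Phi(x,u)+\underline\sigma(x,a)\},$$

$$(4.2)\qquad \limsup_i\mu_i\ \le\ \inf_{x\in\tilde F(\theta^*)}\ \sup_{(u,a)\in\Lambda}\{\Phi(x,u)+\overline\sigma(x,a)\}.$$

*If a function $\sigma$ satisfies $\overline\sigma\le\sigma\le\underline\sigma$ at all the pairs $(x,a)$ occurring here, then*

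$$(4.3)\qquad \lim_i\mu_i=\min_{x\in\tilde F(\theta^*)}\ \sup_{(u,a)\in\Lambda}\{\Phi(x,u)+\sigma(x,a)\}.$$

Proof. Choose a subsequence on which $\mu_i$ tends to its lower limit and optimal solutions $x_i$ of $(P,\theta_i)$ tend to some $x^0\in\tilde F(\theta^*)$. For $(u,a)\in\Lambda$, the feasibility of $x_i$, condition (U) and (2.2) give

$$\tilde f(\theta_i)\ge L_{\theta_i}(x_i,u)\ge\tilde f(\theta^*)+(a,x_i-x^0)+t_i\Phi(x^0,u)+o(t_i).$$

Here $x_i\in C(\theta_i)$, and for each $r>0$ eventually $\|x_i-x^0\|\le r$. Therefore

$$\liminf_i\mu_i\ge\sup_{(u,a)\in\Lambda}\{\Phi(x^0,u)+\underline\sigma(x^0,a)\},$$

which implies (4.1).

Now fix $x\in\tilde F(\theta^*)$ and apply Lemma 3.1. Choose a subsequence on which $\mu_i$ tends to its upper limit and $(u_i,a_i)\to(u,a)\in\Lambda$. Since $L_{\theta^*}(x,u_i)\le\tilde f(\theta^*)$,

$$L_{\theta_i}(x,u_i)\le\tilde f(\theta^*)+t_i\Phi(x,u)+o(t_i).$$

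For each $r>0$ we eventually have $(a_i,y-x)\le(a,y-x)+r\|y-x\|$ for all $y$. Thus (3.1) gives $\limsup\mu_i\le\Phi(x,u)+\overline\sigma(x,a)$, which proves (4.2). The last assertion follows, with the minimum attained at $x^0$. □

**Corollary 4.2.** *If, in addition, $F(\theta^*)\subset C(\theta_i)\subset C_*$ for large $i$, then*

$$\lim_i\mu_i=\min_{x\in\tilde F(\theta^*)}\ \max_{(u,a)\in\Lambda}\Phi(x,u).$$

Proof. The first inclusion gives $\overline\sigma\le0$, by taking $y=x$. The second gives $\underline\sigma\ge0$, by (2.2). □

For $\theta\in Z_2(\theta^*)$ near $\theta^*$ one has $F(\theta^*)\subset F_*^=(\theta)\subset F^=(\theta^*)$. With $I=\mathscr P^<(\theta^*)$, the corollary therefore recovers (1.1) on those paths in $Z_2(\theta^*)$ for which $C_*=F^=(\theta^*)$. This includes the case of Slater's condition.

In the rest of this section $I=\emptyset$, so no differentiability of the constraints is assumed. Call $(x,a)$ a *supporting pair* if $x\in F(\theta^*)$ and $(a,y-x)\ge0$ on $F(\theta^*)$. The set $\Lambda$ now consists of the subgradients $a$ of $f^0(\cdot,\theta^*)$ at an optimal $x$ for which $(x,a)$ is supporting. We show that both bounds of Theorem 4.1 are attained, and by the same objective.

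**Theorem 4.3.** *Let $I=\emptyset$. For every path in a region of stability and every supporting pair $(x,a)$ there is a continuously differentiable convex objective, independent of $\theta$, such that $x$ is the unique optimal solution at $\theta^*$, the gradient at $x$ is $a$, and*

$$\liminf_i\mu_i=\underline\sigma(x,a),\qquad \limsup_i\mu_i=\overline\sigma(x,a).$$

Proof. For any objective with the first two properties, $\Lambda=\{a\}$ and $\Phi=0$. Theorem 4.1 then gives

$$(4.4)\qquad \underline\sigma(x,a)\le\liminf\mu_i\le\limsup\mu_i\le\overline\sigma(x,a).$$

If the two ends are equal, take $(a,y)+\|y-x\|^2$. Otherwise choose real numbers $\alpha_j>\underline\sigma(x,a)$ and $\beta_j<\overline\sigma(x,a)$ that tend to these two ends.

Start with $r_0=\varepsilon_0=1$. For $j=1,2,\dots$ make the following two choices.

(i) By the definition of $\underline\sigma$, there are an index $i(j)\ge j$ and a point $y_j\in F(\theta_{i(j)})$ with
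$$\|y_j-x\|\le r_{j-1},\qquad (a,y_j-x)\le\alpha_jt_{i(j)}.$$
Put $\varepsilon_j=\min\{\varepsilon_{j-1}/2,\ t_{i(j)}\}$.

(ii) By the definition of $\overline\sigma$, there is an index $i'(j)\ge j$ with
$$(a,y-x)+\varepsilon_j\|y-x\|\ge\beta_jt_{i'(j)}\qquad\forall y\in F(\theta_{i'(j)}).$$
Put $r_j=\min\{r_{j-1}/2,\ t_{i'(j)}\}$.

Let $\chi(s)$ equal $0$ on $[0,1]$, $(s-1)^2/4$ on $[1,3]$, and $s-2$ on $[3,\infty)$. This function is convex and continuously differentiable, with $0\le\chi'\le1$ and $s-2\le\chi(s)\le s$. Define

$$\omega(s)=\sum_{j\ge1}\varepsilon_jr_j\chi(s/r_j),\qquad f^0(y)=(a,y-x)+\omega(\|y-x\|).$$

The differentiated series converges uniformly, $\omega'(0)=0$, and $\omega(s)>0$ for $s>0$. So $f^0$ is convex and continuously differentiable, has gradient $a$ at $x$, and has $x$ as its unique minimizer on $F(\theta^*)$.

At $s=\|y_j-x\|$ the first $j-1$ terms of $\omega$ vanish. The remaining terms sum to at most $2\varepsilon_jr_{j-1}$. Hence (i) gives
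$$\mu_{i(j)}\le\alpha_j+2r_{j-1}.$$
On the other hand $\omega(s)\ge\varepsilon_j(s-2r_j)$ for all $s$, so (ii) gives
$$\mu_{i'(j)}\ge\beta_j-2\varepsilon_j.$$
Letting $j\to\infty$ and using (4.4) completes the proof. □

The main result follows. Testing constraints against all objectives is an idea familiar from Gould and Tolle [11]. Limits of sets are taken in the sense of Painlevé and Kuratowski.

**Theorem 4.4.** *Consider a path in any region of stability. Let $t_i=\|\theta_i-\theta^*\|$, $(\theta_i-\theta^*)/t_i\to l$, and $I=\emptyset$. The following statements are equivalent.*

(a) *The marginal value exists in $[-\infty,+\infty]$ for every continuously differentiable convex objective that is independent of $\theta$ and has a unique optimal solution at $\theta^*$.*

(b) *$\underline\sigma(x,a)=\overline\sigma(x,a)$ for every supporting pair.*

(c) *The marginal value exists for every admissible objective.*

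*If they hold, then for every $x\in F(\theta^*)$ the sets $(F(\theta_i)-x)/t_i$ converge to a nonempty closed convex set $D(x)$, and for every admissible objective*

$$(4.5)\qquad \lim_i\mu_i=\min_{x\in\tilde F(\theta^*)}\ \max_{a\in\Lambda}\Big\{(\nabla_\theta f^0(x,\theta^*),l)+\inf_{z\in D(x)}(a,z)\Big\}<+\infty .$$

Proof. Theorem 4.3 shows that (a) implies (b), and Theorem 4.1 shows that (b) implies (c). Clearly (c) implies (a).

Assume (b), fix $x\in F(\theta^*)$, and put $D_i=(F(\theta_i)-x)/t_i$. The pair $(x,0)$ is supporting, and $\underline\sigma(x,0)=0$. Hence

$$0=\overline\sigma(x,0)=\inf_{r>0}\ r\limsup_i\operatorname{dist}(0,D_i),$$

so $\operatorname{dist}(0,D_i)$ is eventually bounded.

Every sequence of closed sets has a convergent subsequence [16, Theorem 4.18]. Let $D$ be the limit of a subsequence of the $D_i$. It is nonempty, closed and convex. If $z_i\in D_i$ along this subsequence, $\|z_i\|\to\infty$ and $z_i/\|z_i\|\to e$, then by convexity $e$ is a recession direction of $D$. We compute $\inf_{z\in D}(a,z)$ for every $a$.

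If $(x,a)$ is not supporting, take $y\in F(\theta^*)$ with $(a,y-x)<0$, and $y_i\in F(\theta_i)$ tending to $y$. The points $(y_i-x)/t_i$ show that $y-x$ is a recession direction of $D$. The infimum is then $-\infty$.

Let $(x,a)$ be supporting. The definition of $\underline\sigma$ gives $(a,z)\ge\underline\sigma(x,a)$ for all $z\in D$. If $\gamma>\overline\sigma(x,a)$, there are $r>0$ and, for large $i$, points $z_i\in D_i$ with $(a,z_i)+r\|z_i\|<\gamma$. If they have a bounded subsequence, we obtain $z\in D$ with $(a,z)\le\gamma$. Otherwise we obtain a recession direction $e$ with $(a,e)\le-r$. In both cases the infimum is at most $\gamma$. It therefore equals the common value in (b).

A closed convex set is determined by these infima. So $D$ does not depend on the subsequence, and $D_i\to D=D(x)$. Formula (4.5) is now (4.3). The supremum is attained and is less than $+\infty$, because $\Lambda$ is compact and $D(x)\ne\emptyset$. □

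Thus, within regions of stability, no marginal value formula valid for all admissible objectives can hold on more paths than (4.5) does.

## 5. MARGINAL VALUE: AN EXPLICIT CORRECTION

In this section $I=\mathscr P^<(\theta^*)$, so that $C=F_*^=$. Let $A$ be the affine hull of $F(\theta^*)$, and let $S$ be a region of stability. We assume:

(H) There is a convex set $\Omega\supset\tilde F(\theta^*)$, open in $A$, such that $\operatorname{dist}(y,F_*^=(\theta))\to0$ for every $y\in\Omega$ as $\theta\to\theta^*$ in $S$.

A convex function is *faithfully convex* if it is affine on a segment only when it is affine on the whole line. Analytic convex functions are examples. If the functions $f^k(\cdot,\theta^*)$, $k\in\mathscr P^=(\theta^*)$, are faithfully convex, then $F^=(\theta^*)=A$. In that case lower semicontinuity of $F_*^=$ is exactly (H) with $\Omega=A$.

Move the origin to a point of $\Omega$, so that $A$ is a subspace. Choose $\rho>0$ with $\{x\in A:\|x\|\le\rho\}\subset\Omega$. For $x\in A$ define the *cross-section*

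$$K_\theta(x)=\{w\in A^\perp:\ f^k(x+w,\theta)\le0,\ k\in\mathscr P^=(\theta^*)\},$$

and put

$$\delta(\theta)=\sup\{\|w\|:\ w\in K_\theta(x),\ x\in A,\ \|x\|\le\rho\}.$$

Let $w_0\in K_\theta(0)$ and $w\in K_\theta(x)$, where $\|x\|\le R$ and $R\ge\rho$. With $\lambda=\rho/R$ we have $\lambda w+(1-\lambda)w_0\in K_\theta(\lambda x)$. Therefore

$$(5.1)\qquad \|w\|\le(2R/\rho)\,\delta(\theta).$$

In particular, another choice of the origin or of $\rho$ changes $\delta$ near $\theta^*$ by at most a constant factor.

**Lemma 5.1.** *Assume (H), and consider a path in $S$.*

(i) *On each compact subset of $\Omega$ the cross-sections are nonempty for large $i$, and $\delta(\theta_i)\to0$.*

(ii) *If $\delta(\theta_i)=O(t_i)$, then a subsequence of the functions*
$$\varphi_i(x,a)=\frac1{t_i}\min_{w\in K_{\theta_i}(x)}(a,w)$$
*converges uniformly on compact subsets of $\Omega\times A^\perp$ to a continuous function $\varphi$.*

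(iii) *If $\Omega=A$, every such limit has the form*
$$\varphi(x,a)=(a,Bx)+\min_{w\in K}(a,w),$$
*where $B:A\to A^\perp$ is linear and $K\subset A^\perp$ is nonempty, compact and convex.*

Proof. (i) The orthogonal projections of the sets $C(\theta_i)$ on $A$ are convex, and they approach every point of $\Omega$. Surround a point of $\Omega$ by a simplex in $\Omega$ and approximate its vertices. This shows that the projections eventually contain a fixed neighbourhood of the point. Compactness gives the first claim.

Suppose that $\delta(\theta_i)>\varepsilon>0$ infinitely often. Join corresponding points $x+w\in C(\theta_i)$ to points of $C(\theta_i)$ tending to $0$. The segments contain a bounded sequence of points at distance $\varepsilon$ from $A$. Its limit points belong to $C(\theta^*)\subset A$, a contradiction.

(ii) The function $\varphi_i$ is convex in $x$, and concave and positively homogeneous in $a$. By (i) and (5.1), the $\varphi_i$ are eventually uniformly bounded on each compact subset of $\Omega\times A^\perp$. They are therefore equi-Lipschitz on compact subsets, in each variable and hence jointly. The Arzelà–Ascoli theorem and a diagonal choice give the claim.

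(iii) The function $\varphi(\cdot,a)+\varphi(\cdot,-a)$ is convex and nonpositive on the whole space $A$, so it is constant. Both summands are convex, so both are affine. Write
$$\varphi(x,a)=\varphi(0,a)+b(x,a),$$
with $b$ linear in $x$. Then $b(x,a)=\lim_{s\to+\infty}\varphi(sx,a)/s$ is concave and positively homogeneous in $a$. The same holds for $b(-x,a)=-b(x,a)$. Hence $b$ is linear in $a$, that is, $b(x,a)=(a,Bx)$. Finally, the finite concave positively homogeneous function $\varphi(0,\cdot)$ equals $\min_{w\in K}(\cdot,w)$ for a nonempty compact convex set $K$ [15, Section 13]. □

Under (H) we have $\Omega\subset C_*\subset A$ for every path. The second condition in (2.2) then says simply that $a\in A^\perp$. So $\Lambda$ is determined by the unperturbed program.

**Theorem 5.2.** *Let $S$ be a region of stability satisfying (H), and let (U) hold for $k\in\{0\}\cup\mathscr P^<(\theta^*)$. Then, as $\theta\to\theta^*$ in $S$,*

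$$(5.2)\qquad\begin{aligned}\tilde f(\theta)-\tilde f(\theta^*)={}&\min_{x\in\tilde F(\theta^*)}\ \max_{(u,a)\in\Lambda}\Big\{(\nabla_\theta L_{\theta^*}(x,u),\theta-\theta^*)+\min_{w\in K_\theta(x)}(a,w)\Big\}\\&+o\big(\|\theta-\theta^*\|+\delta(\theta)\big).\end{aligned}$$

Proof. It suffices to show that every path has a subpath on which (5.2) holds. Put $t_i=\|\theta_i-\theta^*\|+\delta(\theta_i)$. Pass to a subpath on which $(\theta_i-\theta^*)/t_i\to l$ and $\varphi_i\to\varphi$ as in Lemma 5.1. Fix $x\in\tilde F(\theta^*)$ and $a\in A^\perp$.

A point $y\in C(\theta_i)$ with $\|y-x\|\le r$ has the form $y=x'+w$, where $x'\in A$, $\|x'-x\|\le r$ and $w\in K_{\theta_i}(x')$. Then $(a,y-x)=(a,w)\ge t_i\varphi_i(x',a)$. Locally uniform convergence gives $\underline\sigma(x,a)\ge\varphi(x,a)$.

Next take $y=x+w_i$, where $w_i$ attains the minimum defining $\varphi_i(x,a)$. By (5.1), $\|w_i\|=O(t_i)$. Hence $\overline\sigma(x,a)\le\varphi(x,a)$.

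By Theorem 4.1, $\mu_i$ tends to $\min_x\max_{(u,a)}\{\Phi(x,u)+\varphi(x,a)\}$. The minimax term in (5.2), divided by $t_i$, has the same limit, by uniform convergence on the compact set $\tilde F(\theta^*)\times\Lambda$. □

**Corollary 5.3.** *Let $F^=(\theta^*)$ be affine, and let (H) hold with $\Omega=A$. Suppose that the constraints from $\mathscr P^<(\theta^*)$ satisfy (U) near every compact subset of $F(\theta^*)$. Consider a path in $S$ with $t_i=\|\theta_i-\theta^*\|$ and limiting direction $l$.*

(i) *Formula (1.1) holds for every admissible objective if, and only if, $\delta(\theta_i)=o(t_i)$.*

(ii) *The quotients $\mu_i$ are eventually bounded for every admissible objective if, and only if, $\delta(\theta_i)=O(t_i)$. In that case there are a subpath, a linear map $B:A\to A^\perp$ and a compact convex set $K\subset A^\perp$ such that, for all admissible objectives at once,*

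$$(5.3)\qquad \lim_i\mu_i=\min_{x\in\tilde F(\theta^*)}\ \max_{(u,a)\in\Lambda}\Big\{\Phi(x,u)+(a,Bx)+\min_{w\in K}(a,w)\Big\}.$$

Proof. The sufficiency statements and (5.3) follow from Theorem 5.2, (5.1) and Lemma 5.1.

For necessity, put the origin at $\hat x$. Choose $\rho$ so small that, for $\theta$ near $\theta^*$, the constraints from $\mathscr P^<(\theta^*)$ hold strictly on the ball $E=\{y\in R^n:\|y\|\le2\rho\}$. For $a\in A^\perp$ consider the objective $(a,y)+\operatorname{dist}(y,E)$. It is admissible, its optimal value at $\theta^*$ is zero, and $\tilde U^<(\theta^*)=\{0\}$. So the right side of (1.1) is zero.

For large $i$, every point $x+w$ with $x\in A$, $\|x\|\le\rho$ and $w\in K_{\theta_i}(x)$ lies in $E\cap F(\theta_i)$. Hence $(a,w)\ge t_i\mu_i$. Let $a$ run through an orthonormal basis of $A^\perp$ and its negatives. If the corresponding quotients are bounded, then $\delta(\theta_i)=O(t_i)$. If they tend to zero, then $\delta(\theta_i)=o(t_i)$. □

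No subpath is needed in (5.3) if the sets $K_{\theta_i}(x)/t_i$ converge for every $x\in A$. The condition $\delta(\theta_i)=O(t_i)$ is automatic when the constraints from $\mathscr P^=(\theta^*)$ are affine in $x$ with coefficients Lipschitz in $\theta$. Indeed, Hoffman's theorem [12] bounds $\|w\|=\operatorname{dist}(x+w,A)$ by a constant times the violation of these constraints at $(x+w,\theta^*)$.

## 6. MARGINAL VALUE: POLYNOMIAL CONSTRAINTS

We now drop (H) and take $I=\emptyset$. Assume that the functions $f^k(\cdot,\theta)$, $k\in\mathscr P$, are polynomials of bounded degree. Their coefficients need only be continuous in $\theta$. The proofs use only that the sets $F(\theta)$ are semialgebraic of bounded complexity, so they also cover semidefinite constraints of fixed size. For $v\in R^n$ put

$$\Delta_i(v)=\tfrac12\operatorname{dist}(v,F(\theta_i))^2-\tfrac12\operatorname{dist}(v,F(\theta^*))^2 .$$

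Limits of semialgebraic families are studied in [7], and generic objectives for a fixed semialgebraic convex set in [4]. We need a statement that holds at all scales simultaneously.

**Lemma 6.1.** *Under the above assumption, every path in a region of stability has a subpath for which there is a nonzero polynomial $q$ on $R^n$ with the following property. If $q(v)\ne0$ and $\varepsilon>0$, then*

$$(6.1)\qquad |\Delta_i(v')-\Delta_i(v)|\le\varepsilon|\Delta_i(v)|$$

*for all $v'$ in some fixed neighbourhood of $v$ and all large $i$.*

Proof. By quantifier elimination [3], the graph of the continuous function $\Delta_i$ is described by sign conditions on polynomials whose number and degrees are bounded independently of $i$. The graph has no interior. So each of its points is a zero of one of the nonzero polynomials in the description. Taking their product gives an identity

$$\sum_{j=0}^{N}c_{ij}\,q_{ij}(v)\,\Delta_i(v)^j=0\qquad\forall v\in R^n.$$

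Here $N$ is fixed, the $q_{ij}$ are polynomials of degree at most $N$ with coefficient vectors of norm one, and the numbers $c_{ij}\ge0$ are not all zero. Pass to a subpath on which $q_{ij}\to q_j$ for every $j$, and put $q=q_0q_1\cdots q_N$.

Suppose that the property fails at a point $v$ with $q(v)\ne0$. Along a subsequence there are $v_i\to v$ with

$$\tau_i:=|\Delta_i(v_i)-\Delta_i(v)|>\varepsilon|\Delta_i(v)|.$$

We may assume that $\Delta_i(v)/\tau_i$ and $\Delta_i(v_i)/\tau_i$ converge. Their limits are finite and differ by one. We may also assume that the vectors $(c_{ij}\tau_i^j)_j$, after normalization, converge to a nonzero vector $(c_j)_j$.

Let $s$ lie strictly between the two limits. For large $i$, the function $\Delta_i$ takes the value $\tau_is$ on the segment $[v,v_i]$. Passing to the limit in the identity gives $\sum_jc_jq_j(v)s^j=0$. This holds on an interval of values $s$, although all $q_j(v)$ are nonzero, a contradiction. □

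**Theorem 6.2.** *Let the constraints be polynomials in $x$ of bounded degree. Every path in any region of stability has a subpath, with a limiting direction $l$, for which there is a nonzero polynomial $q$ such that the following statements hold.*

(i) *The limit $\psi(v)=\lim_i\Delta_i(v)/\|\theta_i-\theta^*\|$ exists in $[-\infty,+\infty]$ whenever $q(v)\ne0$.*

(ii) *Let $f^0$ be an admissible objective with a unique optimal solution $\tilde x$ at $\theta^*$, and let $f^0(\cdot,\theta^*)$ be differentiable at $\tilde x$. Put $v=\tilde x-\nabla_xf^0(\tilde x,\theta^*)$. If $q(v)\ne0$, then*

$$(6.2)\qquad \tilde f(\theta_i)-\tilde f(\theta^*)=(\nabla_\theta f^0(\tilde x,\theta^*),\theta_i-\theta^*)+\Delta_i(v)+o\big(\|\theta_i-\theta^*\|+|\Delta_i(v)|\big).$$

*In particular, the marginal value equals $(\nabla_\theta f^0(\tilde x,\theta^*),l)+\psi(v)$.*

(iii) *Let $F(\theta^*)$ be bounded, let $f^0$ satisfy (U) near $F(\theta^*)$, and let $\nabla_xf^0(\cdot,\theta^*)$ exist and be locally Lipschitz. Then (ii) applies to $f^0+(c,\cdot)$ for almost every $c\in R^n$.*

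Proof. Take the subpath and the polynomial from Lemma 6.1, and put $t_i=\|\theta_i-\theta^*\|$. Refine the subpath so that $l$ exists and $\Delta_i(v')/t_i$ converges in $[-\infty,+\infty]$ at every rational point $v'$.

(i) Apply (6.1) with rational $v'$ and $\varepsilon<1$. If the limit at $v'$ is infinite, then $\Delta_i(v)/t_i$ has the same limit. Otherwise $\Delta_i(v)/t_i$ is bounded, say by $M$. Then, for every $\varepsilon$, (6.1) shows that its upper and lower limits differ by at most $2\varepsilon M$.

(ii) Write $a=\nabla_xf^0(\tilde x,\theta^*)$, so that $\Lambda=\{a\}$. For any nonempty set $G$ and vectors $y,b$, expansion of the square gives

$$\tfrac12\operatorname{dist}(y-b,G)^2\ge\tfrac12\|b\|^2+\inf_{y'\in G}(b,y'-y).$$

If $y\in G$, the left side is at most $\frac12\|b\|^2$. Since $\tilde x$ minimizes $(a,\cdot)$ on $F(\theta^*)$, these two facts yield

$$\Delta_i(y-a)\le(a,y-\tilde x)\quad\forall y\in F(\theta_i),\qquad \Delta_i(\tilde x-b)\ge\inf_{y\in F(\theta_i)}(b,y-\tilde x)\quad\forall b\in R^n.$$

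Use the first inequality and (2.2) at optimal solutions $x_i\to\tilde x$. Use the second with the vectors $a_i\to a$ from Lemma 3.1. We obtain

$$\begin{aligned}f^0(x_i,\theta_i)-f^0(x_i,\theta^*)+\Delta_i(x_i-a)&\le\tilde f(\theta_i)-\tilde f(\theta^*)\\&\le f^0(\tilde x,\theta_i)-f^0(\tilde x,\theta^*)+\Delta_i(\tilde x-a_i).\end{aligned}$$

Both arguments of $\Delta_i$ tend to $v$. Now (U) and (6.1) give (6.2).

(iii) The optimal value at $\theta^*$ is a finite concave function of $c$, and optimal solutions are supergradients of it. So the solution is unique for almost every $c$.

Let $\pi$ be the metric projection on $F(\theta^*)$. For the objective $f^0+(c,\cdot)$, optimality of $\tilde x$ means that $\tilde x=\pi(v)$. Hence

$$c=\pi(v)-v-\nabla_xf^0(\pi(v),\theta^*).$$

If $q(v)=0$, then $c$ belongs to a locally Lipschitz image of the null set $\{q=0\}$. This image is a null set. □

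When the marginal value is infinite, (6.2) still gives the leading term of the increment.

## 7. EXAMPLES

In all examples $\theta^*=0$.

**Example 7.1.** This example is of the kind used in [17], [19]. Minimize $x$ subject to
$$f^1=-\theta^2x\le0,\qquad f^2=-\theta-x\le0,$$
and let $\theta\downarrow0$. The path lies in $Z_2(0)$ and $\tilde f(\theta)=0$, whereas (1.1) gives $-1$. For $I=\{2\}$ we have $C(\theta)=C_*=[0,\infty)$ and $\Lambda=\{(u,1-u):0\le u\le1\}$. Corollary 4.2 gives the correct value $\max_{0\le u\le1}(-u)=0$.

**Example 7.2.** Consider the constraints
$$f^1=(x_2-\theta_1x_1)^2-\theta_2^2\le0,\qquad f^2=|x_1|-1\le0.$$
Here $A$ is the $x_1$-axis, and $F_*^=$ is lower semicontinuous at $0$ relative to all of $R^2$. Identify $A^\perp$ with $R$. Then (5.3) holds on every path with direction $l$, with $Bx=l_1x_1$ and $K=[-|l_2|,|l_2|]$.

For $f^0=x_2+x_1^4$ the marginal value is $-|l_2|$. Standard Lagrange multipliers do not exist at $\theta^*$. The optimal solution has $x_1=-(\theta_1/4)^{1/3}$, so its difference quotients are unbounded when $l_1\neq0$.

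For $f^0=\max\{x_2,2x_2\}$ neither the solution nor the vector $a$ is unique, and (5.3) gives $-|l_1|-|l_2|$. For both objectives the right side of (1.1) is zero.

**Example 7.3.** Fix $\kappa\in[-1,1]$. Minimize $x$ subject to
$$x^2-\theta^2\le0,\qquad e^{-1/\theta^2}(\kappa\theta-x)\le0,$$
where the second function is zero at $\theta=0$. For $\theta\downarrow0$ the hypotheses of Corollary 5.3 hold, $K=[\kappa,1]$, and the marginal value is $\kappa$. No derivative of the data at $\theta=0$ depends on $\kappa$. So the correction term cannot be replaced by an expression in these derivatives.

**Example 7.4.** The two bounds of Theorem 4.1 can differ for linear constraints. Consider
$$0\le x_1\le1,\qquad 0\le x_2\le\theta,\qquad \theta x_2-|\theta|^{3/2}x_1\le0,$$
and let $\theta\downarrow0$. The set $F(\theta)$ contains $F(0)=[0,1]\times\{0\}$ and lies within distance $\theta$ of it. All the limits $D(x)$ exist.

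Nevertheless, for $I=\emptyset$, $x=0$ and $a=(0,-1)$ we have $\underline\sigma=-1$ and $\overline\sigma=0$. The first value comes from the points $(\sqrt\theta,\theta)$, and the second from the inequality $x_2\le\sqrt\theta\,x_1$.

The objectives $-x_2+\kappa x_1^2$ with $\kappa\ge\frac12$ share their optimal solution and their gradient there, but their marginal values are $-1/(4\kappa)$. By Theorem 4.3, on every path $\theta_i\downarrow0$ some continuously differentiable objective has no marginal value. Thus existence of the limits $D(x)$ does not imply the statements of Theorem 4.4, and the exceptional set in Theorem 6.2 cannot be omitted.

**Example 7.5.** Theorem 6.2 fails for general convex constraints. Let $F(0)$ be the unit disc. For $\theta_i=i^{-2}$, $i\ge3$, let $F(\theta_i)$ be an inscribed regular $i$-gon. One constraint describes these sets: interpolate their distance functions linearly in $\theta$.

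For a unit vector $x$ and $\lambda\ge1$, take the objective $-\lambda(x,\cdot)$. Then $v=(1+\lambda)x$. Suppose that the angle $\phi$ between $x$ and the nearest vertex lies in $[\pi/(8i),\pi/(4i)]$. That vertex is both the optimal solution and the feasible point nearest to $v$. Therefore

$$\tilde f(\theta_i)-\tilde f(0)=\lambda(1-\cos\phi),\qquad \Delta_i(v)=(1+\lambda)(1-\cos\phi).$$

Both quantities, and their difference, are of exact order $\theta_i$. For each $i$ the condition on $\phi$ holds on one eighth of the circle. By Fatou's lemma, along any subpath it holds infinitely often on a set of positive measure. Hence (6.2) fails on a set of points $v$ of positive measure.

## Summary

We consider convex programs with a nonempty bounded optimal set whose Lagrangian is uniformly differentiable in the parameter. Along any path in any region of stability, the difference quotients of the optimal value satisfy two minimax bounds. When no constraints are placed in the Lagrangian, both bounds are attained. This determines the stable paths on which every objective has a marginal value, and on all of them a minimax formula holds.

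If the constraints that vanish on the whole unperturbed feasible set are faithfully convex and define a lower semicontinuous mapping, the correction to Zlobec's formula is expressed by their cross-sections. For polynomial constraints of bounded degree and a bounded feasible set, every stable path has a subpath on which a first-order formula holds for almost every linear tilt of an objective with locally Lipschitz gradient.
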